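# EvoFed Revisited: A Short Convergence Proof Under a Sharp Sampling Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains a common model on data that remain with the clients, and its cost is often dominated by communication. EvoFed lowers this cost by exchanging the fitness values of a shared population of perturbed models. This paper gives a short proof of the EvoFed convergence bound, with the original constants and the original range of learning rates. The proof consists of one cancellation and a three-line descent estimate. The published statement needs a correction, because it is false as printed, even for a one-dimensional quadratic. We add one condition on the perturbations and show that it is necessary as well as sufficient for isotropic sampling, which is the kind EvoFed uses. The proof therefore covers every isotropic sampler for which the published guarantee is true. A rescaling gives convergence, with corrected constants, for the remaining nonzero isotropic samplers.

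## 1 Introduction

In Federated Learning (FL), clients repeatedly compute local updates and a server combines them. Sending these updates is expensive when the model is large. Rahimi et al. [1] proposed EvoFed, in which all nodes generate the same $N$ perturbations $\epsilon^1,\dots,\epsilon^N$ from a shared seed. Each client then reports only how close each perturbed model is to its own updated model.

The main theorem of [1] concerns $\beta$-smooth losses, gradient variance at most $B^2$, and mirrored perturbations with $\frac1N\sum_i(\epsilon^i)^2\le G^2$. For a server rate $\alpha$ and decreasing local rates $\eta_t<1/(4\alpha\beta)$, it asserts that

$$
\frac1{H_T}\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla L(\theta_t)\|^2
\le\frac{\mathbb E[L(\theta_0)]-L^*}{\alpha G^2H_T}
+4\alpha\beta B^2\left(\frac1{H_T}\sum_{t=0}^{T-1}\eta_t^2\right),
\tag{1}
$$

where $H_T=\sum_{t<T}\eta_t$ and $L^*$ is the minimum of the global loss $L$.

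These hypotheses do not imply Eq. (1). Take one client with $L(\theta)=\theta^2/2$ on $\mathbb R$ and exact gradients, so that $\beta=1$ and $B=0$. Let

$$
\theta_0=1,\qquad \alpha=1,\qquad \epsilon=\pm2,\qquad G=2,\qquad \eta_t=\frac1{5(t+1)}.
$$

Every hypothesis holds. After multiplication by $H_T$, however, the left side of Eq. (1) is at least $1/5$ and the right side equals $1/8$. Only the term $t=0$ is used, so no reinterpretation of the update rule avoids this example. Any proof of Eq. (1) must assume something more.

**Contributions.** We prove Eq. (1), unchanged, under one further condition on the sampler (Theorem 1). The whole proof is Eq. (3) together with Supplementary Section A, and its only outside ingredient is the quadratic upper bound for smooth functions. We then show that the condition cannot be weakened for isotropic samplers (Proposition 1), and give a corrected bound that does not require it (Corollary 1). Neither of these two results is used in proving the theorem.

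## 2 Related Work

**Evolutionary Strategies.** Salimans et al. [2] use shared seeds and mirrored sampling to distribute Evolutionary Strategies. It is well known that a mirrored pair recovers a directional derivative of a quadratic exactly; see, for example, Vicol et al. [3, Appendix F]. Section 3 applies this fact to the EvoFed fitness.

**Compressed Gradient Methods.** Our descent-and-summation argument is the standard one of Ghadimi and Lan [4]. Compression by shared Gaussian directions is analyzed in CORE [5], and unbiased positive semidefinite sketches in Det-CGD [6]. The closest analysis is that of Flynn et al. [7, Proposition III.4], who treat a shared unbiased linear compressor with a constant step size. We separate the gradient from its noise as they do, and Corollary 1 is essentially a variable-step form of their estimate. Our added condition is an instance of the contraction property of Stich et al. [8]. Ajalloeian and Stich [9] handle such compressors through separate bias and noise parameters, which we do not need. Our contribution is to identify the contraction property that corresponds exactly to Eq. (1), and to derive the bound directly from it.

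**Analysis of EvoFed.** The only earlier argument for Eq. (1) that we know is in the supplement of [1]. It has twenty displayed steps in three chains. It expands the fitness into cubic terms twice, and uses both a polarization identity and the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. We perform the underlying cancellation once, before making any estimate, and use neither of these two tools.

Two steps of that argument are invalid. Step (c) of its first chain replaces the second moment by the upper bound $G^2$ in the descent term, where a lower bound is needed. Its second chain squares a factor $G^2$ and records the result as $G^2$ instead of $G^4$.

## 3 Population-Based Gradient Encoding as a Linear Map

Let $L=\sum_{j=1}^M w_jL_j$ on $\mathbb R^d$, where the aggregation weights $w_j\ge0$ sum to one, and fix $\alpha,\sigma>0$. We use the recursion analyzed in [1], which takes one local gradient step per round.

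In round $t$, client $j$ computes a stochastic gradient $g_{t,j}$ and the target $\theta_t-\eta_tg_{t,j}$. The fitness of the model $\theta_t+\sigma\epsilon_t^i$ is minus its squared distance to this target. The fitness values and the update are therefore

$$
f^i_{t,j}=-\|\sigma\epsilon_t^i+\eta_tg_{t,j}\|^2,
\qquad
\theta_{t+1}=\theta_t+\frac{\alpha}{N\sigma}\sum_{i=1}^N\sum_{j=1}^M w_jf^i_{t,j}\,\epsilon_t^i.
\tag{2}
$$

The population is mirrored, meaning that it consists of pairs $\pm\epsilon$. This already gives the vanishing first and third moments required in [1].

The part of $f^i_{t,j}$ that is even in $\epsilon_t^i$ cancels within each pair in Eq. (2). Only the cross term $-2\sigma\eta_t\langle\epsilon_t^i,g_{t,j}\rangle$ survives, so

$$
\theta_{t+1}=\theta_t-2\alpha\eta_t\,C_tg_t,
\qquad
C_t=\frac1N\sum_{i=1}^N\epsilon_t^i(\epsilon_t^i)^\top,
\qquad
g_t=\sum_{j=1}^M w_jg_{t,j}.
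\tag{3}
$$

## 4 Convergence of EvoFed

### 4.1 Setup

Write $\mathbb E_t$ for expectation given the history before round $t$, and set

$$
A_t=\mathbb E_t[C_t],\qquad S_t=\mathbb E_t[C_t^2].
$$

The symbol $\preceq$ denotes the positive semidefinite order.

**Assumption 1.** Each $\nabla L_j$ is $\beta$-Lipschitz, and $L\ge L^*>-\infty$.

**Assumption 2.** For each $j$, $\mathbb E_t[g_{t,j}]=\nabla L_j(\theta_t)$ and $\mathbb E_t\|g_{t,j}-\nabla L_j(\theta_t)\|^2\le B^2$.

**Assumption 3.** Given the history, the mirrored population is independent of the clients' mini-batches. Moreover, $A_t\preceq G^2I$ for a constant $G>0$.

These are the assumptions of [1], with unbiasedness and independence made explicit. The notation $(\epsilon^i)^2$ is not defined there for vectors. Whether it means a squared norm or an outer product, the printed bound implies $A_t\preceq G^2I$. For the isotropic samplers of Section 5, the coordinatewise reading implies it too.

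### 4.2 Convergence Analysis

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that, in every round,*

$$
2A_t-\tfrac12S_t\succeq G^2I.
\tag{$\star$}
$$

*Then EvoFed satisfies Eq. (1) for every $T\ge1$ and every deterministic sequence of learning rates $0<\eta_t<1/(4\alpha\beta)$.*

The right side of Eq. (1) tends to zero when $\mathbb E[L(\theta_0)]<\infty$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. The theorem does not require isotropy or monotone learning rates. Its proof is in Supplementary Section A.

Condition $(\star)$ concerns the sampler alone. Expanding the square shows that it is equivalent to

$$
\mathbb E_t\big\|x-\tfrac12C_tx\big\|^2\le\big(1-\tfrac12G^2\big)\|x\|^2\qquad\text{for all }x\in\mathbb R^d.
$$

## 5 Results and Discussions

Call a sampler *isotropic* if its mirrored populations are i.i.d. across rounds, are independent of the initial model and the mini-batches, and satisfy

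$$
\mathbb E[C_t]=cI,\qquad\mathbb E[C_t^2]=qI
$$

for finite scalars $c$ and $q$.

These identities hold whenever the population has finite fourth moments and its law is invariant under signed permutations of the coordinates. Indeed, only scalar matrices commute with all signed permutations. This covers the Gaussian sampler of [1], with or without conditioning on its second-moment bound, under any of the three readings above.

**Sharpness.** For isotropic samplers, $(\star)$ excludes exactly the cases in which the published guarantee fails.

**Proposition 1.** *Fix $\alpha,\beta,G>0$ and an isotropic sampler with $c\le G^2$. The following are equivalent.*

1. *Eq. (1) holds for all problems satisfying Assumptions 1–2, all initial models, all $T$, and all decreasing rates $0<\eta_t<1/(4\alpha\beta)$.*
2. *Condition $(\star)$ holds, that is, $2c-q/2\ge G^2$.*

**Common Samplers.** Table 1 evaluates the condition for three samplers with $c=G^2$ and $n=N/2$ mirrored pairs. The first row is the case in which the substitution of $G^2$ made in [1] is exact, and it includes the unit normalization $G=1$. The other two rows use independent pairs and allow $N\ll d$.

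| Sampler | $q$ | Eq. (1) is guaranteed exactly when |
|---|---|---|
| $C_t=G^2I$ | $G^4$ | $G^2\le2$ |
| Uniform on $\{-G,G\}^d$ | $G^4(n+d-1)/n$ | $G^2\le 2n/(n+d-1)$ |
| $\mathcal N(0,G^2I)$ | $G^4(n+d+1)/n$ | $G^2\le 2n/(n+d+1)$ |

*Table 1: Range of validity of the published constants.*

**Arbitrary Scale.** Every nonzero isotropic sampler satisfies $(\star)$ for some $G$ after a change of normalization. The convergence claim of [1] therefore survives even where its constants do not.

**Corollary 1.** *Suppose that Assumptions 1–2 hold and that the sampler is isotropic with $c>0$. If $0<\eta_t<c/(2\alpha\beta q)$ for all $t$, then*

$$
\frac1{H_T}\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla L(\theta_t)\|^2
\le\frac{\mathbb E[L(\theta_0)]-L^*}{\alpha cH_T}
+\frac{2\alpha\beta qB^2}{c}\left(\frac1{H_T}\sum_{t=0}^{T-1}\eta_t^2\right).
\tag{4}
$$

*For deterministic $\theta_0$, the left side tends to zero for every positive schedule with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, whatever the size of its initial terms.*

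Supplementary Section B proves the statements of this section.

## 6 Conclusion

Mirrored sampling turns an EvoFed round into a stochastic gradient step multiplied by the empirical covariance of the population. One descent estimate then gives the published bound. The bound is false without a further hypothesis, and for isotropic samplers the hypothesis used here is the weakest possible. For other samplers we prove only its sufficiency.

# Supplementary Materials

## A Proof of the Convergence Bound

We use the standard fact that a function with $\beta$-Lipschitz gradient satisfies $L(x+h)\le L(x)+\langle\nabla L(x),h\rangle+\frac\beta2\|h\|^2$ [10, Lemma 1.2.3].

**Proof of Theorem 1.** Fix $t$ and write $a=\alpha\eta_t$, $v=\nabla L(\theta_t)$ and $g_t=v+\xi$. Assumption 2 and convexity of $\|\cdot\|^2$ give $\mathbb E_t[\xi]=0$ and $\mathbb E_t\|\xi\|^2\le B^2$. Condition $(\star)$ and Assumption 3 give

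$$
0\preceq S_t\preceq4A_t-2G^2I\preceq2G^2I.
$$

Hence

$$
\begin{aligned}
\mathbb E_t[L(\theta_{t+1})]-L(\theta_t)
&\underset{(a)}{\le}-2a\,v^\top A_tv+2\beta a^2\big(v^\top S_tv+\mathbb E_t[\xi^\top S_t\xi]\big)\\
&\underset{(b)}{\le}-a\,v^\top\big(2A_t-\tfrac12S_t\big)v+4\beta a^2G^2B^2\\
&\underset{(c)}{\le}-aG^2\|v\|^2+4\beta a^2G^2B^2.
\end{aligned}
$$

Step $(a)$ applies smoothness to the increment $h=-2aC_t(v+\xi)$ from Eq. (3), using that $\xi$ is conditionally centered and independent of $C_t$. Step $(b)$ uses $2\beta a\le\frac12$ and $0\preceq S_t\preceq2G^2I$. Step $(c)$ is $(\star)$.

We may assume $\mathbb E[L(\theta_0)]<\infty$, since Eq. (1) is otherwise trivial. As $L\ge L^*$, the estimate shows inductively that the expectations below are finite. Taking expectations and summing over $t<T$ gives

$$
\alpha G^2\sum_{t<T}\eta_t\,\mathbb E\|\nabla L(\theta_t)\|^2
\le\mathbb E[L(\theta_0)]-L^*+4\alpha^2\beta G^2B^2\sum_{t<T}\eta_t^2.
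$$

Dividing by $\alpha G^2H_T$ yields Eq. (1). ∎

## B Sharpness and Rescaling

### B.1 Proof of Proposition 1

Theorem 1 shows that the second statement implies the first.

For the converse, give every client the loss $\frac\beta2\|\theta\|^2$ with exact gradients, so that $B=0$, and let $\|\theta_0\|=1$. Eq. (3) becomes $\theta_{t+1}=(I-2\alpha\beta\eta_tC_t)\theta_t$. By isotropy,

$$
\mathbb E\|\theta_{t+1}\|^2=\big(1-4\alpha\beta\eta_tc+4\alpha^2\beta^2\eta_t^2q\big)\,\mathbb E\|\theta_t\|^2.
$$

For this problem, Eq. (1) reads

$$
\sum_{t<T}4\alpha\beta\eta_t\,\mathbb E\|\theta_t\|^2\le\frac2{G^2}.
$$

Fix $T$ and let $\eta_0>\dots>\eta_{T-1}$ all tend to $1/(4\alpha\beta)$ from below. We obtain $\sum_{t<T}\rho^t\le2/G^2$, where

$$
\rho=1-c+\tfrac14q=\mathbb E\big\|(I-\tfrac12C_0)\theta_0\big\|^2\ge0.
$$

Since $T$ is arbitrary, $\rho<1$ and $1/(1-\rho)\le2/G^2$. This rearranges to $2c-q/2\ge G^2$. ∎

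### B.2 Entries of Table 1

When $c=G^2$, condition $(\star)$ says that $q\le2G^2$. This gives the first row.

In the other rows, $C_t=\frac1n\sum_{k=1}^nz_kz_k^\top$ with i.i.d. vectors satisfying $\mathbb E[z_kz_k^\top]=G^2I$. Separating equal and unequal indices gives

$$
\mathbb E[C_t^2]=\frac1n\,\mathbb E\big[\|z_1\|^2z_1z_1^\top\big]+\frac{n-1}{n}\,G^4I.
$$

For uniform signs, $\|z_1\|^2=dG^2$, so the remaining expectation is $dG^4I$. For Gaussians, its off-diagonal entries vanish by symmetry and each diagonal entry is $3G^4+(d-1)G^4=(d+2)G^4$. ∎

### B.3 Proof of Corollary 1

For any $s>0$, replacing $(\epsilon,\sigma,\alpha)$ by $(s\epsilon,\sigma/s,\alpha/s^2)$ leaves Eq. (2) unchanged. Since $q\ge c^2>0$, we may choose $s^2=2c/q$. The new parameters are

$$
c'=\frac{2c^2}{q},\qquad q'=2c',\qquad\alpha'=\frac{\alpha q}{2c}.
$$

Assumption 3 and $(\star)$ now hold with $G^2=c'$. Because $\alpha'G^2=\alpha c$ and $4\alpha'\beta=2\alpha\beta q/c$, Theorem 1 gives Eq. (4).

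For the last assertion, $\eta_t\to0$, so the restriction on the learning rate holds from some round $t_0$ onward. In every round, Eq. (3) gives

$$
\mathbb E_t\|\theta_{t+1}-\theta_t\|^2\le4\alpha^2\eta_t^2q\big(\|\nabla L(\theta_t)\|^2+B^2\big).
$$

Since $\nabla L$ grows at most linearly, every iterate has a finite second moment by induction. Thus $\mathbb E[L(\theta_{t_0})]$ and the first $t_0$ terms of $\sum_t\eta_t\mathbb E\|\nabla L(\theta_t)\|^2$ are finite. Applying Eq. (4) from round $t_0$ bounds the rest of this series. Dividing its partial sums by $H_T\to\infty$ proves the claim. ∎
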